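# Counting the Optimal Policies of Multi-Step Intrusion Tolerance Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kreidl's Markov decision process model of intrusion tolerance, with perfect detectors and a single attack state, three policies suffice to minimize the average cost for all values of the four cost parameters. We determine what replaces the number three when the attack is a series of $n$ steps, each with its own speed, severity and probability of successful defense. The analysis shows that (i) the worst-case number of policies needed for exact optimality is
$$n^{\frac12\log_2 n-\log_2\log_2 n+O(1)},$$
(ii) the lower bound holds even if reset is fully reliable, each severity is zero or one, and only the attack cost varies, and (iii) at most $(n+1)^3$ policies are needed if all steps are equally severe. We also show that, if a step may have two successors, $3m+1$ equally severe steps can require $2^m$ policies.

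## 1 Introduction

An intrusion tolerant system must decide whether to wait, defend or reset while an attack is in progress. The costs behind this decision are rarely known precisely, so it is useful to describe the optimal policy for all costs at once. Kreidl [1] does so for a three-state Markov Decision Process (MDP), partitioning the space of costs into at most three regions with one optimal policy each. He suggests refining the attack state into a series of steps, and expects sparse transitions to ease the analysis of such larger models.

This paper determines how small the partition can remain under that refinement, keeping perfect detectors, the same three controls and the same four cost parameters. There are good reasons to expect few regions. With the normal state split into a source and a sink, the transition graph is series-parallel apart from self-loops, and parametric shortest paths in such graphs have only linearly many breakpoints [2]. The cost of a single attack, considered in isolation, also has only $O(n)$ breakpoints along any line of costs (Subsection 3.2).

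For the long-run average cost, we prove that the worst-case number of regions is quasi-polynomial, with upper and lower bounds that agree up to a polynomial factor. In the extremal examples, the optimal action at one fixed step alternates between waiting and defending quasi-polynomially many times as attacks become more costly. Superpolynomial tradeoff curves were known for MDPs in which the controller chooses a route through a graph [3]. Here the route is fixed, and the controller can only try to cut it short.

Section 2 presents the model. Section 3 proves the polynomial bound for uniform severity (Theorem 1), the lower bound (Theorem 2) and the matching upper bound (Theorem 3). Section 4 treats branching attacks (Theorem 4) and related work, and Section 5 concludes. All logarithms are to base two.

## 2 Main Model

An *$n$-step model* has a normal state $N$, attack steps $A_1,\dots,A_n$ and a failure state $F=A_{n+1}$. It is specified by probabilities $p_A\in(0,1)$ and $p_R\in(0,1]$ and, for each step, an advance probability $f_i\in(0,1)$, a defend success probability $d_i\in(0,1)$ and a *severity* $w_i\in[0,1]$. The process starts in $N$, and its state is always observed. There are three controls.

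- **Wait.** State $N$ is cost-free and moves to $A_1$ with probability $p_A$. Step $A_i$ costs $w_ic_A$ and moves to $A_{i+1}$ with probability $f_i$. Otherwise the state is unchanged. State $F$ costs $c_F$ and persists.
- **Defend.** A cost $c_D$ is paid. From $A_i$, with probability $d_i$, the system returns to $N$ at no further cost. In all other cases the stage proceeds as under wait.
- **Reset.** A cost $c_R$ is paid and the system returns to $N$. From $F$ this succeeds only with probability $p_R$; otherwise the system stays in $F$ and also pays $c_F$.

Taking $n=1$ and $w_1=1$ gives the model in Fig. 2 of [1]. A cost vector is *admissible* if
$$0\le c_A<c_F,\qquad 0<c_D<c_R\le c_F .$$
By continuity, also admitting $c_D=0$ would change none of our counts.

The objective is the average cost per stage, which in a finite MDP is minimized by a stationary deterministic policy [4]. As in [1], many policies can be dismissed. Defending in $N$ only adds cost. Resetting in $N$, or reaching $F$ and not resetting there, costs at least $c_R$ per stage, whereas resetting in $A_1$ achieves $p_Ac_R/(1+p_A)$.

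The remaining *candidates* wait in $N$, reset in $F$, and either wait or defend at each attack step until the first step, if any, at which they reset. There are $2^{n+1}-1$ candidates. The average cost $\lambda^\mu$ of candidate $\mu$ is linear in the cost vector, and we write $\lambda^*=\min_\mu\lambda^\mu$.

The *partition size* of a model is the smallest number of candidates that include an optimal one for every admissible cost vector. Equivalently, it is the number of full-dimensional regions on which $\lambda^*$ is linear. Let $K(n)$ be the largest partition size of an $n$-step model. In this notation, [1] shows that $K(1)=3$.

## 3 Analysis: Attacks in Series

We first reduce the problem to a composition of one-dimensional maps. We then examine two special cases, the second of which turns out to be essentially the worst case.

### 3.1 Characterization of the Optimal Policy

Define
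$$s_i=\frac{(1-d_i)f_i}{d_i+(1-d_i)f_i}\in(0,1). \tag{1}$$
Given a trial value $\lambda$, let $v_{n+1}=[c_R+(1-p_R)(c_F-\lambda)]/p_R$ and, for $i=n,\dots,1$, let
$$y_i=v_{i+1}+\frac{w_ic_A-\lambda}{f_i},\qquad v_i=\min\Big\{y_i,\;\; s_iy_i+(1-s_i)\frac{c_D}{d_i},\;\; c_R\Big\}. \tag{2}$$
The three terms correspond to wait, defend and reset. In particular, the defend term is below the wait term exactly when $y_i>c_D/d_i$.

**Lemma 1.** *The optimal cost $\lambda^*$ is the unique root of*
$$v_1-(1+1/p_A)\lambda=0. \tag{3}$$
*A candidate is optimal if and only if, at $\lambda=\lambda^*$, it selects a minimizing term of (2) at every step that it can reach.*

*Proof.* Fix a candidate $\mu$ and subtract $\lambda$ from the cost of every stage. Let $v_i^\mu-\lambda$ be the expected total from $A_i$ until the return to $N$. Conditioning on the first transition gives the stated value of $v_{n+1}$, and gives $v_i^\mu=c_R$ under reset. Under defend it gives
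$$v_i^\mu=c_D+(1-d_i)\big[w_ic_A-\lambda+(1-f_i)v_i^\mu+f_iv_{i+1}^\mu\big],$$
and under wait it gives the same equation with $c_D$ and $d_i$ replaced by zero. Solving yields the three terms of (2).

The first two terms are strictly increasing in $v_{i+1}$. Hence $v_1=\min_\mu v_1^\mu$, and the minimum is attained exactly by the candidates that always select a minimizing term.

Let $T^\mu$ be the mean time between successive entries into $N$ from another state. The renewal-reward theorem gives
$$v_1^\mu-(1+1/p_A)\lambda=T^\mu(\lambda^\mu-\lambda).$$
The minimum of these expressions vanishes only at $\lambda^*$, where it is attained exactly by the optimal candidates. ∎

### 3.2 Some First Insights

If $\lambda$ is held at zero, then (2) computes the optimal cost of a single attack. Along a line of cost vectors each $y_i$ is then concave, and the action at step $i$ is determined by comparing $y_i$ with three affine functions. Each comparison changes at most twice, so $6n+1$ policies suffice along the line. Any greater complexity must come from the feedback of $\lambda$ through (3). The following definitions isolate that feedback.

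A *link* is a map
$$L(v)=v+\alpha+\beta t-\tau\lambda$$
that depends on two parameters $t$ and $\lambda$; we call $\tau\ge0$ its *duration*. A *kink* is a map $\phi_s(v)=\min\{v,sv\}$ with $0<s<1$. A *chain* with $k$ kinks is a composition
$$G=L_0\circ\phi_{s_1}\circ L_1\circ\cdots\circ\phi_{s_k}\circ L_k$$
whose outermost link has duration $\tau_0>0$. It is *proper* if all its durations are positive.

The function $G(v;t,\lambda)$ is increasing in $v$, with slopes between $\sigma(G)=s_1\cdots s_k$ and $1$. It is decreasing in $\lambda$, with slopes of magnitude between $\tau_0$ and $\sum_j\tau_j$. The *curve* of $G$ is the function $g$ defined by
$$G(0;t,g(t))=0.$$

Replacing each kink by one of its two linear branches expresses $G$ as a minimum of $2^k$ affine functions. The curve is the minimum of their roots, so it is concave and piecewise linear. If $G$ is proper, each slope of $g$ is a weighted average of the ratios $\beta_j/\tau_j$. The *input* of a kink at $t$ is the argument it receives when $G(0;t,g(t))$ is evaluated.

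**Lemma 2.** *Let $G$, $H$ and $G\circ\psi\circ H$ be chains with curves $g$, $h$ and $\chi$, where $\psi$ is strictly increasing and $\psi(0)=0$. Put $z(t)=H(0;t,\chi(t))$. At every $t$, the four quantities*
$$z,\qquad h-\chi,\qquad \chi-g,\qquad h-g$$
*have the same sign (negative, zero or positive).*

*Proof.* Since $H$ decreases in $\lambda$, the sign of $z$ is that of $h-\chi$. Since $G(\psi(z);t,\chi)=0$, the sign of $z$ is opposite to that of $G(0;t,\chi)$, and so equals that of $\chi-g$. Adding the two differences gives the last claim. ∎

Now scale the costs so that $c_D=1$, and put $t=c_A$. Associate with the model the links
$$L_0(v)=v+\frac1{d_1}-\Big(1+\frac1{p_A}\Big)\lambda,\qquad L_i(v)=v+\frac1{d_{i+1}}-\frac1{d_i}+\frac{w_it-\lambda}{f_i}\quad(1\le i<n).$$
For $1\le j\le n$, let $g_j$ be the curve of the proper chain
$$G_j=L_0\circ\phi_{s_1}\circ\cdots\circ\phi_{s_{j-1}}\circ L_{j-1},$$
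and let $J(t,\lambda)=\{j:g_j(t)<\lambda\}$.

**Lemma 3.** *For every admissible cost vector with $c_D=1$, there is an optimal candidate that, before its first reset, defends exactly at the steps in $J(c_A,\lambda^*)$.*

*Proof.* Evaluate (2) at $\lambda^*$ and put $z_i=y_i-1/d_i$. Reset at the first step, if any, where reset is a minimizer. Before that step, defend exactly when $z_i>0$. This candidate is optimal by Lemma 1.

If $j$ precedes the reset, then $v_i=1/d_i+\phi_{s_i}(z_i)$ for all $i\le j$. Equation (3) therefore reads $G_j(\phi_{s_j}(z_j);t,\lambda^*)=0$. Thus $z_j>0$ if and only if $G_j(0;t,\lambda^*)<0$, that is, if and only if $g_j(t)<\lambda^*$. ∎

There are $n+1$ choices for the first reset, so the partition size is at most $n+1$ times the number of distinct sets $J(t,\lambda)$. We count these sets by a sweep.

**Lemma 4.** *Suppose that, for all $i<j$, the truth value of $g_i(t)\le g_j(t)$ changes at most once as $t$ traverses an interval $I$. Then at most $(n+1)^2$ sets $J(t,\lambda)$ occur with $t\in I$.*

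*Proof.* Order the indices by $g_j(t)$, breaking ties by index. Each set $J(t,\lambda)$ is an initial segment of this order. Every pair changes order at most once, so the successive orders are connected by at most $\binom n2$ adjacent transpositions in total. The first order has $n+1$ initial segments, and each transposition changes only one of them. ∎

### 3.3 The Special Case of Uniform Severity ($w_i=w$)

**Theorem 1.** *An $n$-step model whose severities are all equal has partition size at most $(n+1)^3$.*

*Proof.* For $i<j$, write $G_j=G_i\circ\phi_{s_i}\circ H$. Every link of $H$ has $\beta/\tau=w$, so its curve $h$ is a line of slope $w$. Every link of $G_i$ has $\beta/\tau\le w$, so $h-g_i$ is nondecreasing. By Lemma 2, $g_j-g_i$ has the sign of $h-g_i$. Lemma 4 therefore applies on the whole real line, and Lemma 3 completes the proof. ∎

### 3.4 The Special Case of Reliable Reset and Two Severities ($p_R=1$, $w_i\in\{0,1\}$)

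The picture changes once some steps are cost-free and others are not.

**Theorem 2.** *Let $m\ge1$, $n\ge 6m2^m+5$ and $p_A\in(0,1)$. There is an $n$-step model with $p_R=1$ and all $w_i\in\{0,1\}$, together with fixed costs $c_D,c_R,c_F$ and one distinguished step, that has the following property. Along some increasing sequence of*
$$2^{m(m+1)/2}+1$$
*admissible values of $c_A$, every optimal candidate can reach the distinguished step, and the unique optimal action there alternates between wait and defend. No candidate is optimal at two of these values.*

*If $p_A=1/2$, all probabilities and the three fixed costs can be taken to be rationals with $O(\log^2 n)$ bits.*

By Lemma 2, the input of a kink changes sign whenever the curves of the chains on its two sides cross. We therefore construct two chains whose curves cross many times. Given one such pair, we join its members through a concave function with many breakpoints. Doing this with two interlaced concave functions produces a new pair with many more crossings.

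**Lemma 5.** *Fix $m\ge1$, and put $\eta=2^{-m-1}$ and $\epsilon_r=2^{-2-(4m+6)r}$. For $0\le r\le m$ there are two chains, each with $r2^r$ kinks, such that:*

1. *In each chain, $2^r$ links, including the outermost, have $\tau=1$ and $\beta\in\{1/4,3/4\}$. All other links have $\tau=\beta=0$.*
2. *Each chain has $\sigma\ge(1-\eta)^{2^r-1}\ge1/2$.*
3. *Both curves map $[0,1]$ into $[-1/4,1/2]$.*
4. *At some $2^{r(r+1)/2}+1$ increasing points of $[0,1]$, the difference of the curves alternates in sign and has magnitude at least $\epsilon_r$.*

*All coefficients are rationals with $O(m^2)$ bits, and those of the links are dyadic.*

*Proof.* For $r=0$, take the links $v+t/4-\lambda$ and $v-1/4+3t/4-\lambda$, with the points $t=0$ and $t=1$. Now let $r\ge1$, and let $G,H$ be the chains for $r-1$, with curves $g,h$.

*Construction.* Put $b=2^r$ and $\delta=\epsilon_{r-1}/2$, and define
$$u_i=\frac{i\delta}{2b}\quad(0\le i\le 2b),\qquad q(u)=u-\frac{\eta u^2}{2\delta}.$$
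Let $\psi$ and $\bar\psi$ both be the identity on $u\le0$. On $u\ge0$, let $\psi$ interpolate $q$ linearly at $u_0,u_2,u_4,\dots,u_{2b}$, and let $\bar\psi$ interpolate it at $u_0,u_1,u_3,\dots,u_{2b-1}$. Extend the last segment of each to infinity.

Both functions are concave, have exactly $b$ breakpoints, and have slopes in $[1-\eta,1]$. Computing the gap between the parabola and a chord at its midpoint gives
$$\bar\psi(u_i)-\psi(u_i)=(-1)^{i+1}\frac{\eta\delta}{8b^2},\qquad 1\le i\le 2b-1. \tag{4}$$

Suppose $\psi$ has breakpoints $a_1<\dots<a_b$ and successive slopes $1=\rho_0>\rho_1>\dots>\rho_b$. Then $\psi$ is obtained by applying the maps
$$v\mapsto\psi(a_j)+\phi_{\rho_j/\rho_{j-1}}\big(v-\psi(a_j)\big)$$
in the order $j=1,\dots,b$. It is thus a composition of constant translations and $b$ kinks, whose factors have product $\rho_b\ge1-\eta$. The same holds for $\bar\psi$.

The new chains are
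$$C=G\circ\psi\circ H,\qquad \bar C=G\circ\bar\psi\circ H,$$
with adjacent translations merged. Call their curves $\chi$ and $\bar\chi$. Each chain has $2(r-1)2^{r-1}+b=r2^r$ kinks. Properties 1 and 2 follow directly, using $2^m\eta=1/2$. Property 3 holds because, by Lemma 2, both new curves lie between $g$ and $h$.

*The input to $\psi$ oscillates.* Let $z(t)=H(0;t,\chi(t))$. The outermost links of $G$ and $H$ have duration one. Hence $|h-\chi|\le|z|$, and
$$|\chi-g|\le|G(0;t,\chi)|=|G(0;t,\chi)-G(\psi(z);t,\chi)|\le|z|.$$
It follows that $|z|\ge|h-g|/2$, and $z$ has the sign of $h-g$ by Lemma 2. At the points given by property 4 for $r-1$, the continuous function $z$ is therefore alternately at least $\delta$ and at most $-\delta$. Strictly between any two consecutive such points, it visits $u_1,\dots,u_{b+1}$ in this order or its reverse. Note that $b+1\le2b-1$, so (4) applies to these values.

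*The new curves cross.* At a point where $z(t)=u_i$, we have
$$\bar C(0;t,\chi)=G(\bar\psi(u_i);t,\chi)-G(\psi(u_i);t,\chi).$$
By (4) and property 2, this has sign $(-1)^{i+1}$ and magnitude at least $\eta\delta/(16b^2)$. The total duration of $\bar C$ is $b$. Consequently $\bar\chi-\chi$ has the same sign, and
$$|\bar\chi-\chi|\ge\frac{\eta\delta}{16b^3}\ge2^{-4m-6}\epsilon_{r-1}=\epsilon_r .$$
Each of the $2^{r(r-1)/2}$ old intervals thus contributes $b$ sign changes. Passing to an alternating subsequence proves property 4.

*Bit lengths.* The numbers $q(u_i)$ are dyadic with $O(m^2)$ bits. Every link constant is a signed sum of $O(m)$ such numbers and possibly $1/4$. Every chord slope has the form $1-\eta(i+i')/(4b)$, so the kink factors have $O(m)$ bits. ∎

It remains to realize a chain in the model, where all defend actions have the same price and only two severities are available.

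**Lemma 6.** *Let $C$ be a proper chain with $k$ kinks and curve $\chi$. Suppose that $0<\beta_j<\tau_j$ for every link and that $|\chi|\le1$ on $[0,1]$. For any $n\ge3k+2$ and any $p_A$, there are an $n$-step model with $p_R=1$ and $w_i\in\{0,1\}$, costs $c_F=c_R>c_D=1$, and a constant $S>1$ with the following property.*

*Each kink corresponds to one step. When $c_A=t/S$ with $t\in[0,1]$, no optimal candidate resets before failure. Every optimal candidate defends at the step of a kink whose input is positive, and waits at the step of a kink whose input is negative.*

*Proof.* In this proof, $j$ indexes the links $L_j$ and kink factors $s_j$ of $C$. For a constant $M>2$, define
$$\ell_0=0,\qquad \ell_{j+1}=\ell_j+\alpha_j+M\tau_j\quad(0\le j\le k).$$
Put $\theta_0=1+1/p_A$, and put $\theta_j=(\ell_j-1)(1-s_j)/s_j$ for $1\le j\le k$. Choose $M$ so large that all $\theta_j>1$ and $\ell_{k+1}>1$. Set $c_R=c_F=\ell_{k+1}$.

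The attack passes through blocks $0,1,\dots,k$. Block $j$ consists of the following steps, in order.

| Step | $w$ | $1/f$ | $1/d$ |
|---|---|---|---|
| decision step (omitted if $j=0$) | $0$ | $\theta_j$ | $\ell_j$ |
| costly step | $1$ | $S\beta_j$ | $2c_R$ |
| filler step | $0$ | $S(\tau_j-\beta_j)-\theta_j$ | $2c_R$ |

This uses $3k+2$ steps. If $n$ is larger, split one filler step into equal steps with the same total of $1/f$. Choose $S>1$ so large that every $1/f$ exceeds one. By (1), the decision step of block $j$ has factor $s_j$.

Evaluate (2) at the trial value $\hat\lambda=(\chi(t)+M)/S$. Since $\hat\lambda>c_A$ and $v_{n+1}=c_R$, every step has $y_i<v_{i+1}\le c_R$. Reset is therefore never a minimizer. At costly and filler steps we also have $y_i<1/d_i$, so wait is the unique minimizer there.

For $j\ge1$, the increments $(w_ic_A-\hat\lambda)/f_i$ in block $j$ sum to
$$\beta_jt-\tau_j(\chi(t)+M).$$
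Suppose the value just after this block is $\ell_{j+1}+u$. Its decision step then has
$$y=\ell_j+L_j(u),\qquad v=\ell_j+\phi_{s_j}(L_j(u)),$$
where $L_j$ is evaluated at $(t,\chi(t))$. The recursion starts from $u=0$ because $v_{n+1}=\ell_{k+1}$.

In block $0$, the term $-\theta_0\hat\lambda$ of (3) takes the place of the omitted step's increment. The left side of (3) is therefore $C(0;t,\chi(t))=0$, so $\hat\lambda=\lambda^*$. At decision step $j$, the quantity $y-1/d$ is exactly the input of kink $j$. Lemma 1 now gives the claim. ∎

*Proof of Theorem 2.* Take the chains of Lemma 5 with $r=m$. Add $\gamma(t/2-\lambda)$ to every link, where $\gamma=2^{-2m-2}\epsilon_m$. The resulting chains $G,H$ are proper, and each of their links satisfies $\tau/4\le\beta\le3\tau/4$.

Each chain has at most $4^m$ links, and $|t/2-\lambda|\le1$ on the original curves over $[0,1]$. Since links and kinks are 1-Lipschitz in $v$, the value of a chain on its original curve changes by at most $4^m\gamma=\epsilon_m/4$. Its outermost duration is at least one, so the curve moves by at most $\epsilon_m/4$. The strict alternation in property 4 therefore survives.

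Let $C=G\circ\phi_{1/2}\circ H$. It has $k=2m2^m+1$ kinks, so $3k+2=6m2^m+5$. By Lemma 2, its curve has magnitude at most one on $[0,1]$, and the input of its middle kink alternates in sign at $2^{m(m+1)/2}+1$ points. Lemma 6 supplies the model.

The values of $c_A$ at which a given candidate is optimal form an interval. If this interval contained two of the selected values, it would contain two consecutive ones, which require different actions.

Finally, we have $\tau_j\ge\gamma=2^{-O(m^2)}$ and $1-s_j\ge2^{-O(m)}$. For $p_A=1/2$, the constants $M$ and $S$ can thus be integers with $O(m^2+\log n)$ bits. Since $m\le\log n$, the claim on bit lengths follows. ∎

In these models, $\lambda^\mu$ is the maintenance overhead of $\mu$ plus $c_A$ times the fraction of stages that incur the attack cost. Theorem 2 is therefore also a lower bound on the number of vertices of the tradeoff curve between overhead and risk, the two penalties distinguished in [1].

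### 3.5 The General Case

We now show that arbitrary severities, unreliable resets and the freedom to vary all four costs add at most a polynomial factor to this lower bound. Define
$$\Phi(x)=\sum_{r\ge0}\frac{(2x)^r}{r!\,2^{r(r-1)/2}}.$$
This function is increasing for $x\ge0$, with $\Phi(0)=1$ and $\Phi'(x)=2\Phi(x/2)$.

**Lemma 7.** *The curve of a proper chain with $k$ kinks has at most $\Phi(k)$ linear pieces.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Removing kink $j$ leaves two proper chains, with $j-1$ and $k-j$ kinks. Let $g$ be the curve of the shorter one and $h$ that of the other. By induction, $g$ has $P_j\le\Phi(\min\{j-1,k-j\})$ pieces.

On each piece of $g$, the function $g-h$ is convex. The set $\{t:g(t)<h(t)\}$ is therefore a union of at most $P_j$ intervals, *however many pieces $h$ has*. Cut the real line at the at most $2P_j$ endpoints of these intervals. By Lemma 2, on each resulting interval the input of kink $j$ is either always nonnegative or always nonpositive.

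Make these cuts for every $j$. On each remaining interval every kink follows a single linear branch, so the curve of the whole chain is affine. The number of pieces is at most
$$1+2\sum_{j=1}^k\Phi(\min\{j-1,k-j\})=1+2\sum_{i=0}^{k-1}\Phi(\lfloor i/2\rfloor)\le1+2\int_0^k\Phi(x/2)\,dx=\Phi(k).\qquad∎$$

**Theorem 3.** *Every $n$-step model has partition size at most $(n+1)^4\Phi(n)$. Moreover, as $n\to\infty$,*
$$K(n)=n^{\frac12\log n-\log\log n+O(1)}.$$

*Proof.* By Lemma 7, the $t$-axis is covered by at most $n\Phi(n)$ intervals on each of which $g_1,\dots,g_n$ are all affine. Lemma 4 applies on each such interval, and Lemma 3 then gives the first claim.

Put $\nu=\log n$. In the series for $\Phi(n)$, the ratio of term $r+1$ to term $r$ is $2n/((r+1)2^r)$, which is at most $1/2$ once $r\ge\nu+2$. So $\Phi(n)$ is at most $O(\nu)$ times its largest term with $r\le\nu+3$. Since $r!\ge(r/e)^r$, the logarithm of such a term is at most
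$$\tfrac12\nu^2-\tfrac12(r-\nu)^2-r\log r+O(\nu).$$
Convexity gives $r\log r\ge\nu\log\nu+(r-\nu)\log(e\nu)$. Completing the square, and using $\log^2(e\nu)=O(\nu)$, we obtain
$$\log\Phi(n)\le\tfrac12\nu^2-\nu\log\nu+O(\nu).$$

For the lower bound, take the largest $m$ with $6m2^m+5\le n$. Then $m=\nu-\log\nu+O(1)$, and Theorem 2 gives
$$\log K(n)\ge\tfrac12m(m+1)=\tfrac12\nu^2-\nu\log\nu+O(\nu).\qquad∎$$

## 4 Extensions and Related Work

### 4.1 Branching Attacks

Suppose that an advancing attack moves to a successor drawn from a fixed distribution, and that the graph of attack steps is acyclic. A candidate now assigns an action to each step that it can reach. Lemma 1 and its proof remain valid with $v_{i+1}$ replaced by the expected value at the successor. The upper bounds of Section 3 fail, even with cost-free attacks.

**Theorem 4.** *For every $m\ge1$ and every $p_A$, there is an acyclic model with $p_R=1$ and $3m+1$ steps, each with at most two successors, that has the following property. With $c_A=0$ and $c_D=1$, each of $2^m$ different candidates is uniquely optimal for some value of $c_R=c_F>1$.*

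*Proof.* The attack enters at $Y_0$, and the other steps are $B_j,Y_j,Z_j$ for $1\le j\le m$. The successors are as follows.

- $Y_{j-1}$ advances to $B_j$ or $Z_j$, with probabilities $3/5$ and $2/5$.
- $Z_{j-1}$ advances to $Y_j$ or $Z_j$, with equal probabilities ($j\ge2$).
- $B_j$ advances to $Y_j$, and both $Y_m$ and $Z_m$ advance to $F$.

Put $\ell_j=30^j$. Step $B_j$ has $d=1/\ell_j$ and $f=1/(2\ell_j-2)$, so its factor (1) is $1/3$. All other steps have $d=1/(7\ell_m)$. Steps $Y_m$ and $Z_m$ have $f=1/S$ and $f=1/(2S)$, respectively, where $S$ is large. The remaining steps have $f=1/2$.

Given signs $\xi_1,\dots,\xi_m\in\{-1,1\}$, set $x_0=0$ and $q_0=-1$, and define
$$a_j=5x_{j-1}-4q_{j-1},\qquad x_j=\ell_j+\xi_j(\ell_j-a_j),\qquad q_j=2q_{j-1}-x_j .$$
Induction shows that, for $j\ge1$,
$$0<a_j\le22\ell_{j-1}<\ell_j,\qquad 0<x_j<2\ell_j,\qquad 1\le-q_j\le3\ell_j .$$
In particular, $x_j-\ell_j$ has sign $\xi_j$. Using $\phi_{1/3}(u)=\frac23u-\frac13|u|$, we also have
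$$x_{j-1}=\tfrac35\big[\ell_j+\phi_{1/3}(x_j-\ell_j)\big]+\tfrac25q_j,\qquad q_{j-1}=\tfrac12(x_j+q_j). \tag{5}$$

Choose $c_R=2x_m-q_m\in(1,7\ell_m)$, and consider trial values $\lambda=u/S$ with $u>0$. Every step has $y<c_R$. So reset is never a minimizer, and wait is the unique minimizer outside $B_1,\dots,B_m$. The values at $Y_m$ and $Z_m$ are $c_R-u$ and $c_R-2u$. At $u^*=x_m-q_m>0$, these equal $x_m$ and $q_m$.

As $S\to\infty$, all other terms involving $\lambda$ vanish, locally uniformly in $u$. The left side of (3) converges to a strictly decreasing function of $u$, whose value at $u^*$ is $x_0=0$ by (5). Hence $S\lambda^*\to u^*$, and the value of $y$ at $B_j$ tends to $x_j$.

For large $S$, the unique optimal candidate therefore defends at $B_j$ exactly when $\xi_j=1$. A single large $S$ serves all $2^m$ sign vectors. ∎

### 4.2 Parametric Optimization

The closest earlier results concern parametric shortest paths. Gusfield [5] proved an upper bound of $n^{O(\log n)}$ breakpoints, and Carstensen [6] a lower bound of $n^{\Omega(\log n)}$. Mulmuley and Shah [7] obtained the lower bound with $O(\log^3 n)$-bit weights, and Gajjar and Radhakrishnan [8] obtained it for planar graphs. Etessami, Kwiatkowska, Vardi and Yannakakis [3] transferred it to Pareto curves of MDPs by letting the controller choose the path.

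Lemma 5 shares with [6–8] the plan of joining copies of a smaller instance through a connecting gadget, and Lemma 7 is a halving argument in the spirit of [5]. Those constructions need a rich routing graph, however, and their upper bound needs additive path costs. Neither is available here, since there is one route and every defend decision rescales all later costs. The equation defining $\Phi$ is of the type studied by Mahler [9] and de Bruijn [10] in connection with binary partitions, where the same growth rate appears.

Exponential examples for parametric linear programs go back to Murty [11], and sparse ones are given in [12]. An exponential lower bound for a related complexity measure of general MDPs appears in [13]. Theorem 4 uses the familiar repeated-folding idea of such examples. Its point is that wait and defend decisions on a fixed attack graph are enough to implement the folding.

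### 4.3 Cost Sensitivity and Imperfect Detectors

Numerical studies of security MDPs report threshold-like policy changes as a response cost varies [14, 15]. Theorems 2 and 4 show that the dependence on a single cost can be far less regular. They also bound from below the output size of any method that lists an exact average-cost Pareto front, a problem studied in [16]. Hammar and Stadler [17] prove a different kind of threshold structure, in the belief state, for intrusion recovery with imperfect detectors. Our upper bounds do not cover imperfect detectors.

## 5 Conclusion

With perfect detectors, the three-policy description of [1] extends to a description of polynomial size when the attack is a series of equally severe steps. If severities differ, its worst-case size is $n^{\frac12\log n-\log\log n+O(1)}$, and two severities and one varying cost already force this growth. If the attack can branch, the size can be exponential.

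These results concern exact optimality. The examples are finely tuned, and they do not preclude short lists of nearly optimal policies (see [3]). The polynomial factor in Theorem 3 and the best exponent in Theorem 1 remain undetermined.

## References

[1] O. P. Kreidl. A Markov decision process model for intrusion tolerance problems. arXiv:2509.07919, 2025.

[2] J. Correa, T. Harks, V. J. C. Kreuzen and J. Matuschke. Fare evasion in transit networks. *Operations Research* 65, 2017.

[3] K. Etessami, M. Kwiatkowska, M. Y. Vardi and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science* 4(4), 2008.

[4] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[5] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[6] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

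[7] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.

[8] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.

[9] K. Mahler. On a special functional equation. *Journal of the London Mathematical Society* 15, 1940.

[10] N. G. de Bruijn. On Mahler's partition problem. *Indagationes Mathematicae* 10, 1948.

[11] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming* 19, 1980.

[12] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[13] Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[14] J. Zheng and A. Siami Namin. Markov decision process to enforce moving target defence policies. arXiv:1905.09222, 2019.

[15] M. Rasouli, E. Miehling and D. Teneketzis. A supervisory control approach to dynamic cyber-security. arXiv:1409.0838, 2014.

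[16] J. Luo and N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.

[17] K. Hammar and R. Stadler. Intrusion tolerance for networked systems through two-level feedback control. arXiv:2404.01741, 2024.
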